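# Minimizing Violation Distances via Queries: Tight Bounds for Limited Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A developer must choose a lottery over $m$ alternatives for a large population of stakeholders, each of whom only accepts or rejects proposals. Teh and Goldberg showed that the $p$-th power mean of the stakeholders' violation distances can be minimized up to error $\alpha$ by sampling $O(\alpha^{-2p})$ stakeholders and asking each $O(m\log(1/\varepsilon))$ queries, where $\varepsilon$ is the precision of the utilities. They asked for a matching lower bound against randomized algorithms. We improve both factors and prove lower bounds for the improved rates. The optimal number of stakeholders is $\Theta(\alpha^{-2})$ for $p=1$, $\Theta(\min\{m^{3-2p}\alpha^{-p},\alpha^{-3/2}\})$ for $1<p<3/2$, and $\Theta(\alpha^{-p})$ for $p\ge 3/2$. For small $\varepsilon$, the optimal number of queries is larger by a factor of $\Theta(m+\log\log(1/\varepsilon))$, except that a gap of $O(\log(1/\alpha))$ remains when $1<p<2$ and $m<\alpha^{-2}\log(1/\alpha)$.

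## 1 Introduction

Suppose that a translation service divides its traffic among several models and has a million corporate clients. Every client has a private quality standard and will report whether a proposed division meets it. The standards conflict, so the operator settles for making the root mean square violation nearly as small as possible, say to within $0.01$. Each report costs a client an evaluation run. If the number of clients to consult grows like the fourth power of the inverse error, the operator may as well consult all of them. If it grows like the square, a sample on the order of ten thousand is enough. How many clients, and how many reports, does the operator really need?

Teh and Goldberg (2026a) formalized this problem in the query model of Choo et al. (2026). Each of $n$ agents accepts the lotteries in a hidden halfspace. Her violation at a rejected lottery is its distance from her boundary, and the objective $V_p$ is the $p$-th power mean of the violations. Their main guarantee for limited budgets (Theorem 4.2 and Corollary 4.3 there) is that
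$$O\big(m\log(1/\varepsilon)\,\alpha^{-2p}\log(1/\delta)\big)\tag{1}$$
queries give error $\alpha$ with probability $1-\delta$, provided that every agent strictly accepts some alternative. Their lower bound for approximate optimization with few agents covers only deterministic algorithms, and they left the randomized case open.

### 1.1 Our Results

We show that the right number of agents to sample is
$$\kappa=\kappa_p(m,\alpha):=\begin{cases}\alpha^{-2}&\text{if }p=1,\\ \min\{m^{3-2p}\alpha^{-p},\ \alpha^{-3/2}\}&\text{if }1<p<3/2,\\ \alpha^{-p}&\text{if }p\ge 3/2.\end{cases}$$
This is polynomially smaller than $\alpha^{-2p}$ for every $p>1$. With many alternatives, the exponent is not monotone in $p$: every $p\in(1,2)$ is easier than both $p=1$ and $p=2$.

In Section 3, we reduce the cost of learning one agent. The dependence on the precision becomes an additive $\log\log(1/\varepsilon)$, in place of a multiplicative $\log(1/\varepsilon)$ (Lemmas 3.1 and 3.2).

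In Section 4, we give an algorithm that samples $O(\kappa\log(1/\delta))$ agents (Theorem 4.3). The main step is a stability bound for a regularizer adapted to the simplex (Lemma 4.1). For $p=1$ and $p\ge2$, a second algorithm spends only $O(m+\log\log(1/\varepsilon))$ queries per agent on average (Theorem 4.4). Both algorithms also allow agents whose distances are not determined by their answers. These agents add the same term to the error as in the unlimited-query guarantee of Teh and Goldberg.

In Section 5, we prove lower bounds on the numbers of agents and queries for all adaptive randomized algorithms (Theorem 5.1). Corollary 5.2 states precisely when the bounds match.

### 1.2 Related Work

The closest work is that of Teh and Goldberg (2026a), whose model and objective we adopt. Their algorithm recovers each sampled agent exactly with the edge searches of Choo et al. (2026), on which our single-agent procedure also builds. Teh and Goldberg (2026b) gave sampling bounds for a different objective, the number of rejecting agents.

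Once the sampled agents are known, the task is one of statistical learning. For $p\ge2$ the loss is smooth and nonnegative, so the sample bound $\alpha^{-p}$ can be derived from the optimistic rates of Srebro et al. (2010). We use their self-bounding idea in Theorem 4.4. For $p>1$ the loss is exp-concave. Stability arguments give excess risk $O(m/k)$ from $k$ samples for such losses (Koren and Levy, 2015; Gonen and Shalev-Shwartz, 2016), which would correspond to $m\alpha^{-p}$ agents. Agarwal and Gonen (2018) refined this approach using an effective dimension. Lemma 4.1 belongs to this line of work, but its regularizer and multiscale analysis give the dimension-free rate $k^{-2/3}$ without requiring smoothness. This is faster than the high-dimensional rate of convex aggregation (Tsybakov, 2003) because normalized boundaries have Euclidean norm one. Jia et al. (2024) obtained a worst-case exponent of $2p$ for a related $L_p$ risk, under moment assumptions in a different oracle model.

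We also borrow several tools: maximum finding by unary tests (Gao et al., 1993), confidence boosting for exp-concave losses (Mehta, 2017), debiasing by a random telescoping sum (McLeish, 2011; Rhee and Glynn, 2015; see Asi et al., 2021, for uses in optimization), and Assouad's method (see Tsybakov, 2009).

## 2 Preliminaries

There are $n$ agents and $m\ge2$ alternatives. Let $\Delta\subseteq\mathbb R^m$ be the simplex of lotteries, with vertices $e_1,\dots,e_m$. We write $\|\cdot\|$ for the Euclidean norm and $t_+:=\max\{t,0\}$. For $g\in\mathbb R^m$, let $\bar g$ be the mean of its coordinates and $g^\circ:=g-\bar g\mathbf 1$. The exponent $p\in[1,\infty)$ is fixed. The positive constants $c,C$ and those in asymptotic notation depend only on $p$. Throughout, $\alpha,\delta,\varepsilon\in(0,1/2]$, and $1/\varepsilon$ is an integer.

**Agents and queries.** Agent $i$ has utilities $u_i\in[0,1]^m$ and a threshold $\tau_i\in(0,1]$. All instances are *$\varepsilon$-quantized*, meaning that these numbers are multiples of $\varepsilon$. Put $g_i:=u_i-\tau_i\mathbf 1$. A query $(i,x)$ with $x\in\Delta$ reveals whether agent $i$ accepts $x$, that is, whether $\langle g_i,x\rangle\ge0$. Every agent accepts at least one vertex and rejects at least one, so
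$$\|g_i\|_\infty\le\max_j g_{ij}-\min_j g_{ij}\le\sqrt2\,\|g_i^\circ\|.\tag{2}$$
We abbreviate $\Lambda:=m+\log\log(4/\varepsilon)$.

**Violations.** Define
$$v_i(x):=\frac{(-\langle g_i,x\rangle)_+}{\|g_i^\circ\|}\in[0,\sqrt2],\qquad V_p(x):=\Big(\frac1n\sum_{i=1}^n v_i(x)^p\Big)^{1/p}.$$
The *loss* of a lottery $x$ is $V_p(x)-\min_\Delta V_p$.

**Underdetermined agents.** Let $B$ consist of the agents for whom $g_i$ has no positive coordinate and at least two negative ones. Queries do not determine the violations of these agents, and they can force a loss of order $(|B|/n)^{1/p}$ under any budget (Teh and Goldberg, 2026a, Theorem 3.4). Let $v_i^0:=0$ for $i\in B$ and $v_i^0:=v_i$ otherwise, and let $V_p^0$ be the corresponding power mean. By Minkowski's inequality,
$$V_p^0\le V_p\le V_p^0+\sqrt2\,(|B|/n)^{1/p}.\tag{3}$$
Our algorithms therefore minimize $V_p^0$.

## 3 Learning a Single Agent

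Fix an agent, drop her index, and put $s:=\|g^\circ\|$. Multiplying $g$ by a positive number changes neither her answers nor her violation. The precision $\varepsilon$ matters only when we compare the orders of magnitude of her largest gain and her largest shortfall. There are $O(\log(1/\varepsilon))$ such orders, and we need to search among them only twice.

**Lemma 3.1.** *There is a randomized preparation procedure that makes $O(\Lambda)$ queries and then runs independent trials until one succeeds. Each trial makes $O(m)$ queries and succeeds with probability at least $1/6$. The procedure finds the signs of all coordinates of $g$, and stops if none is positive. Otherwise, it fixes a positive rescaling of $g$ with $\|g\|_\infty\le2$ and $s\ge1/3$, after which:*

*(a) for $y\in\Delta$ and $\theta\le0$, one query decides whether $\langle g,y\rangle\ge\theta$;*

*(b) for $y\in\Delta$ and $\zeta\in(0,1/2]$, $O(\log(1/\zeta))$ queries find $\langle g,y\rangle$ to within $\zeta$;*

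*(c) for $\eta\in(0,1/2]$, $O(m\log(1/\eta))$ queries find $\tilde g$ with $\|\tilde g-g\|_\infty\le\eta s/\sqrt m$.*

When $m$ is large, part (c) with constant $\eta$ already makes every coordinate accurate. Only the normalization $s$ then needs more precision, and random projections provide it.

**Lemma 3.2.** *Let $\eta\in(0,1/2]$. After preparation, $O(m+\min\{m,\eta^{-2}\}\log(1/\eta))$ queries produce a random function $z(x)=a_0+\langle a,x\rangle$ with $\|a\|\le6$ such that, for every $x\in\Delta$, we have $z(x)\le 6$ and $\mathbb E\,|z(x)_+-v^0(x)|^p\le C\eta^p$.*

Both lemmas are proved in Appendix A.

## 4 Sampling Few Agents

### 4.1 A Regularized Sampling Algorithm

Call $z(x)=a_0+\langle a,x\rangle$ *admissible* if $\|a\|\le1$ and $z\le1$ on $\Delta$, and associate with it the function $f:=z_+^p$. Applying Lemma 3.2 to a uniformly random agent and dividing by $6$ gives a random admissible function. For an arbitrary distribution over admissible functions, write $\Phi(x):=\mathbb E f(x)$ and $\Phi^*:=\min_\Delta\Phi$.

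Let $p>1$ and $r:=\min\{p,2\}$. For $D\ge1$, define the Huber-type regularizer
$$R_D(x):=\|x\|^2+\sum_{j=1}^m\rho(Dx_j),\qquad\text{where }\rho(t):=\int_0^t\min\{\xi,2\}^{r-1}\,d\xi.$$
On $\Delta$ we have $0\le R_D\le3D$. The regularizer has large curvature at coordinates smaller than $1/D$, and a lottery has at most $D$ other coordinates. The next lemma shows that the problem consequently behaves as if it had dimension $D$.

**Lemma 4.1.** *Let $p>1$ and $D\ge1$, and let $z_1,\dots,z_k$ be admissible. Let $\hat x$ minimize $R_D+\sum_t f_t$ over $\Delta$, and let $x^t$ be the minimizer when $f_t$ is omitted. Then $\mathcal L:=\sum_t f_t(x^t)$ satisfies*
$$\mathcal L\le\sum_t f_t(\hat x)+C_1D+C_1\mathbb 1[D<m]\,\frac{\mathcal L}{D^2},$$
*where $C_1\ge1$ depends only on $p$.*

The best $D$ depends on the unknown $\Phi^*$, so Algorithm 1 chooses it by a pilot run. Put $D_0:=\sqrt{2C_1}$. Let $\mathrm{Fit}(D)$ draw $k-1$ fresh functions and return the minimizer of $R_D+\sum_{t<k}f_t$ over $\Delta$.

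> **Algorithm 1** (regularized sampling with sample parameter $k$)
> 1. Let $x^0\leftarrow\mathrm{Fit}(D_0)$.
> 2. Draw $k$ fresh functions and let $S\leftarrow\sum_{t=1}^k f_t(x^0)$.
> 3. Return $\mathrm{Fit}(D)$ with $D=D_0\min\{m,(1+S)^{1/3}\}$.

**Theorem 4.2.** *Let $p>1$. For every distribution over admissible functions, the output $x$ of Algorithm 1 satisfies*
$$\mathbb E\,\Phi(x)-\Phi^*\le\frac Ck\min\big\{m,\ (1+k\Phi^*)^{1/3}\big\}.$$
*In particular, if $k\ge\kappa$, then $\mathbb E\,\Phi(x)^{1/p}\le(\Phi^*)^{1/p}+C\alpha$.*

The threshold $p=3/2$ can be read off from this bound. For $p>3/2$, the error after taking $p$-th roots is largest when $k\Phi^*$ is about $1$. For $p<3/2$, it is largest when $k\Phi^*$ is about $\min\{m^3,k\}$. Combining Theorem 4.2 with Section 3 gives our main upper bound.

**Theorem 4.3.** *For every $p\in[1,\infty)$, there is a randomized algorithm that queries $O(\kappa\log(1/\delta))$ agents, makes*
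$$O\Big(\big(\Lambda+\min\{m,\alpha^{-2}\}\log(1/\alpha)\big)\,\kappa\log(1/\delta)\Big)$$
*queries, and with probability at least $1-\delta$ returns a lottery of loss at most $\alpha+\sqrt2(|B|/n)^{1/p}$. The same guarantee can also be achieved with $O(m\log(1/\varepsilon)\,\kappa\log(1/\delta))$ queries.*

Under the hypothesis of (1), the set $B$ is empty. The last sentence of the theorem thus replaces $\alpha^{-2p}$ in (1) by $\kappa$, with no restriction on $m$ or $\varepsilon$.

### 4.2 Removing the Logarithmic Factor

The factor $\log(1/\alpha)$ is the price of learning every sampled agent accurately. A gradient method needs only unbiased estimates, and these can be obtained by learning most agents coarsely and a few finely.

**Theorem 4.4.** *Let $p=1$ or $p\ge2$, and let $\varepsilon\le\alpha$. There is a randomized algorithm that queries $O(\kappa)$ agents, makes $O(\Lambda\kappa)$ queries, and with probability at least $2/3$ returns a lottery of loss at most $\alpha+\sqrt2(|B|/n)^{1/p}$.*

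The proofs for this section are in Appendix B.

## 5 Lower Bounds for Randomized Algorithms

A lower bound on the number of agents cannot simply be multiplied by the cost of learning one agent, because an algorithm might extract a little information cheaply from each of many agents. Our construction prevents this. Each agent has a secret favorite alternative and a secret scale, and her answers say nothing useful until a query matches both.

**Theorem 5.1.** *For every $p\in[1,\infty)$, there is $\alpha_p>0$ with the following property. Let $m\ge5$, $\alpha\le\alpha_p$ and $\varepsilon\le\alpha^4$, and let $n$ be sufficiently large in terms of the other parameters. Suppose that a randomized adaptive algorithm has loss at most $\alpha$ with probability at least $2/3$ on every instance in which each agent strictly accepts some alternative. Then its worst-case expected number of queried agents is $\Omega(\kappa)$, and its worst-case expected number of queries is*
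$$\Omega\Big(\Big(m+\log\frac{\log(1/\varepsilon)}{\log(1/\alpha)}\Big)\kappa\Big).$$
*If $p=1$ or $p\ge3/2$, and the success probability is at least $1-\delta\ge2/3$, both bounds are multiplied by $\log(1/\delta)$.*

The proof is in Appendix C.

**Corollary 5.2.** *In the setting of Theorem 5.1 with success probability $2/3$, the optimal number of queried agents is $\Theta(\kappa)$, and the query bounds of Theorems 4.3 and 5.1 differ by a factor of $O(\log(1/\alpha))$. The optimal number of queries is $\Theta\big((m+\log\log(1/\varepsilon))\kappa\big)$ whenever both of the following hold:*

*(i) $p\notin(1,2)$ or $m\ge\alpha^{-2}\log(1/\alpha)$;*

*(ii) $m\ge\log\log(1/\alpha)$ or $\varepsilon\le\alpha^{\log(1/\alpha)}$.*

Indeed, (i) gives an upper bound of $O(\Lambda\kappa)$ by Theorem 4.3 or 4.4, and (ii) makes the lower bound $\Omega(\Lambda\kappa)$.

## 6 Conclusion

We have determined how many agents must be consulted to minimize a power mean of violation distances, for every finite $p\ge1$. We have also determined the number of queries, up to constants under the conditions of Corollary 5.2 and up to one logarithm otherwise. The main remaining question is whether this logarithm can be removed for $1<p<2$ and all $m$. Our lower bound also leaves out $m\le4$ and coarse precision $\varepsilon>\alpha^4$, where fewer queries may be enough.

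## Appendix A: Omitted Proofs from Section 3

### A.1 Finding a Maximum

The following bound is due to Gao et al. (1993). We include a folklore proof to make clear that threshold tests suffice.

**Lemma A.1.** *Given at most $m$ hidden integers in a known interval of $2^b$ integers, their maximum and an index attaining it can be found with $O(m+b)$ tests, each comparing one of them with a chosen threshold.*

*Proof.* A round starts with a list of candidates that includes a maximum, and an interval $I_0$ of $2^{b'}$ integers that contains the maximum value. If $b'=0$, one pass finds the index. Otherwise, maintain an initially empty stack $(c_1,I_1),\dots,(c_h,I_h)$, where $I_t$ is the half of $I_{t-1}$ containing the value of $c_t$.

For each candidate $c$ in turn, pop while $c$ lies above $I_h$, and then push $c$ if it lies in $I_h$ and $|I_h|>1$. In a second pass, for each $c$ still on the stack, pop while $c$ lies above $I_h$.

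The first maximal candidate is pushed and never popped. At the end, no survivor lies above $I_h$ and $c_h$ lies in $I_h$, so $I_h$ contains the maximum. The round costs $O(1)$ tests per candidate. The next round starts with $h\ge1$ candidates and an interval of size $2^{b'-h}$. Hence all rounds after the first have at most $b$ candidates in total. ∎

### A.2 Proof of Lemma 3.1

We may query any nonzero nonnegative vector by normalizing it.

**Signs and scale.** Query the vertices and fix $b_0$ with $g_{b_0}<0$. Nonzero coordinates have absolute value in $[\varepsilon,1]$. Thus, if $g_j\ge0$, the query $e_j+\varepsilon e_{b_0}$ is accepted exactly when $g_j>0$. This gives all signs. Assume from now on that some coordinate is positive.

Apply Lemma A.1 to the integers $\lfloor\log_2(g_j/|g_{b_0}|)\rfloor$ with $g_j>0$, using the queries $e_j+2^\theta e_{b_0}$. This gives an index $a$ with $g_a\ge\frac12\max_jg_j$. Apply it again to the integers $\lceil\log_2(|g_j|/g_a)\rceil$ with $g_j<0$, using the queries $e_j+2^\theta e_a$. Let their maximum be $t$, attained at $b$. So far we have made $O(\Lambda)$ queries.

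Rescale $g$ so that $g_a=\min\{1,2^{-t}\}$. Then $\frac12\le\|g\|_\infty\le2$, so $s\ge1/3$ by (2). We know $g_a$ exactly and $|g_b|$ within a factor of $2$.

**Values.** The query $y+(|\theta|/g_a)e_a$ proves (a). Next, $O(\log(1/\zeta))$ bisection steps on $|g_b|/g_a$ give $\gamma$ with $\big|\gamma/|g_b|-1\big|\le\zeta/4$. Define $g'(y):=\langle g,y\rangle$ if this is negative, and $g'(y):=\langle g,y\rangle\gamma/|g_b|$ otherwise. Then $|g'(y)-\langle g,y\rangle|\le\zeta/2$.

One query decides whether $g'(y)\ge\theta$: use (a) for $\theta\le0$, and query $y+(\theta/\gamma)e_b$ for $\theta>0$. Starting from any guess $\mu$, doubling search and bisection therefore find $\langle g,y\rangle$ to within $\zeta$ using $O(\log(2+|\langle g,y\rangle-\mu|/\zeta))$ queries. Taking $\mu=0$ proves (b).

**Sweeps.** For $\sigma>0$, a *$\sigma$-sweep* takes $\zeta=\min\{1/2,\sigma/\sqrt m\}$, computes $\gamma$, and estimates $\bar g$ from the uniform lottery. It then estimates each $g_j$, using the estimate of $\bar g$ as the guess. Its cost is
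$$O\Big(\log(1/\zeta)+\sum_j\log(2+|g_j^\circ|/\zeta)\Big)=O\big(m\log(2+s/\sigma)\big).$$
For $\zeta=1/2$ this follows from $|g_j^\circ|\le4$. Otherwise it follows from concavity, $\sum_j|g_j^\circ|\le s\sqrt m$, and $s\ge1/3$. The result satisfies $\|\tilde g-g\|_\infty\le\sigma/\sqrt m$, and hence $\big|\|\tilde g^\circ\|-s\big|\le\sigma$.

**Trials.** Draw $\xi\in\{\pm1\}^m$ uniformly and let $X:=\langle g^\circ,\xi\rangle$. If $J$ is the set of positive signs and $y_J$ is the uniform lottery on $J$, then $X=2|J|(\langle g,y_J\rangle-\bar g)$, with $X=0$ for empty $J$. By (b), we can find $X$ to within any $\zeta\le1$ using $O(\log(m/\zeta))$ queries.

A trial finds $\tilde X$ with $|\tilde X-X|\le1$ and runs a sweep with $\sigma=(|\tilde X|+1)/100$, aborting after $Cm$ queries. It succeeds if the sweep finishes with $\tilde s:=\|\tilde g^\circ\|\ge2\sigma$.

We have $\mathbb EX^2=s^2$ and $\mathbb EX^4\le3s^4$. By the Paley–Zygmund and Chebyshev inequalities, $s/2\le|X|\le10s$ with probability at least $3/16-1/100>1/6$. On this event, $s/200\le\sigma\le s/3$, so the trial succeeds if $C$ is large enough.

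Every successful trial has $|\tilde s-s|\le\tilde s/2$. A sweep with parameter $\eta\tilde s/2\in[\eta s/3,\eta s]$ now proves (c). ∎

### A.3 Proof of Lemma 3.2

If $g$ has no positive coordinate, then either the agent is in $B$ and we return $z=0$, or $g$ is a positive multiple of a known vector $-e_b$ and we know $v$ exactly.

Otherwise, we return the function that equals $-\langle\tilde g,x\rangle/\hat s$ on $\Delta$, written with slope $a=-\tilde g^\circ/\hat s$. We choose $\tilde g$ and $\hat s$ as follows.

- If $m\le\eta^{-2}$, obtain $\tilde g$ from Lemma 3.1(c) with parameter $\eta$, and set $\hat s:=\|\tilde g^\circ\|$.
- If $m>\eta^{-2}$, obtain $\tilde g$ with parameter $1/2$. Estimate $\lceil\eta^{-2}\rceil$ independent copies of $X$, each to within $\eta$. Let $\hat s$ be the root mean square of the estimates, clipped to the interval $[\frac23\|\tilde g^\circ\|,2\|\tilde g^\circ\|]$, which contains $s$. The cost is $O(m+\eta^{-2}\log(m/\eta))=O(m+\eta^{-2}\log(1/\eta))$, since $\log(m\eta^2)\le m\eta^2$.

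In both cases, $\|\tilde g-g\|_\infty\le\eta s$, $\|\tilde g^\circ\|\le3s/2$ and $\hat s\ge s/3$. Together with (2), this gives $\|a\|\le6$, $|z|\le6$ on $\Delta$, and
$$|z(x)_+-v(x)|\le3\eta+3\sqrt2\,|\hat s/s-1|.$$
In the first case, $|\hat s/s-1|\le\eta$. In the second, $|\hat s/s-1|\le3\eta+|Y|$, where $Y$ is the average of $X^2/s^2-1$ over the exact copies. These variables are independent and centered, and Khintchine's inequality bounds each of their moments independently of $g$ and $m$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|Y|^p\le C\eta^p$. ∎

## Appendix B: Omitted Proofs from Section 4

### B.1 Proof of Lemma 4.1

We group the samples by their violations before and after removal. Within a group, the total increase in violation is the trace of a matrix that is close to having low rank.

**Removing one sample.** For a differentiable convex function $\psi$, let $\mathrm{Br}_\psi(u,h):=\psi(u+h)-\psi(u)-\psi'(u)h\ge0$. Write $\phi(u):=u_+^p$ and let $a_t$ be the slope of $z_t$. Put
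$$y_t:=x^t-\hat x,\qquad h_{it}:=\langle a_i,y_t\rangle,\qquad h_t:=h_{tt},\qquad\nu_t:=z_t(\hat x)_+.$$
Let $\Psi:=R_D+\sum_if_i$. Optimality gives $(\Psi-f_t)(x^t)\le(\Psi-f_t)(\hat x)$ and $\langle\nabla\Psi(\hat x),y_t\rangle\ge0$. Expanding $\Psi-f_t$ around $\hat x$, we obtain
$$\|y_t\|^2+\sum_j\mathrm{Br}_\rho(D\hat x_j,Dy_{tj})+\sum_{i\ne t}\mathrm{Br}_\phi(z_i(\hat x),h_{it})\le p\,\nu_t^{p-1}h_t.\tag{4}$$
Indices with $y_t=0$ contribute nothing to $\mathcal L-\sum_tf_t(\hat x)$. For every other index, (4) gives $\nu_t,h_t>0$, so $z_t(x^t)=\nu_t+h_t\le1$. Since $h_t\le\|y_t\|$, it also gives $h_t\le p\nu_t^{p-1}$.

**Groups.** For $v,w\in\{1,\frac12,\frac14,\dots\}$, let $G=G(v,w)$ consist of the indices $t$ with $y_t\ne0$, $\nu_t\in(v/2,v]$ and $\nu_t+h_t\in(w/2,w]$. If $G$ is nonempty, then
$$v\le w\le2(p+1)v^{r-1}.$$
As $r>1$, there are $O(\log(2/w))$ nonempty groups for each $w$.

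Fix a nonempty group. If $D<m$, call coordinate $j$ *heavy* when $D\hat x_j>w$, and *light* otherwise. If $D\ge m$, call all coordinates heavy. In either case, at most $D/w$ coordinates are heavy.

**Curvature.** Suppose that $\psi''\ge\mu$ at the interior points of its domain at distance less than $\lambda$ from $u$. Then Taylor's theorem and convexity give $\mathrm{Br}_\psi(u,h)\ge\frac\mu2\min\{h^2,\lambda|h|\}$.

For $i\in G$, we have $\phi''\ge cv^{p-2}$ within distance $v/4$ of $\nu_i$. On $(0,2w)$, we have $\rho''\ge cw^{r-2}\ge cw^{p-2}$. Writing $\chi(h):=\min\{h^2/w,|h|\}$ and using $v\le w$, we conclude that
$$\mathrm{Br}_\phi(\nu_i,h)\ge cv^{p-1}\chi(h)\quad(i\in G),\qquad\mathrm{Br}_\rho(D\hat x_j,h)\ge cv^{p-1}\chi(h)\quad(j\text{ light}).$$
Substitute these bounds into (4) and add $\chi(h_t)\le h_t$. For $t\in G$, this yields
$$\sum_{i\in G}\chi(h_{it})+\sum_{j\text{ light}}\chi(Dy_{tj})\le Ch_t\le Cw.$$
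In particular, every argument $h$ of $\chi$ here has $|h|\le Cw$, so $h^2\le Cw\chi(h)$. Summing over $t\in G$, with $T:=\sum_{t\in G}h_t$, we get
$$\sum_{i,t\in G}h_{it}^2+D^2\sum_{t\in G}\sum_{j\text{ light}}y_{tj}^2\le CwT.\tag{5}$$

**The trace.** Let $A$ have rows $a_i$ for $i\in G$, and let $Y$ have columns $y_t$ for $t\in G$. Then $H:=AY$ has entries $h_{it}$ and trace $T$. Let $P$ be the orthogonal projection onto the span of the heavy columns of $A$. Let $A'$ and $Y'$ consist of the light columns of $A$ and the light rows of $Y$.

We have $(I-P)H=(I-P)A'Y'$, $\|P\|_F^2\le D/w$ and $\|A'\|_F^2\le|G|$, where $\|\cdot\|_F$ is the Frobenius norm. By Cauchy–Schwarz and (5),
$$T\le\|P\|_F\|H\|_F+\|A'\|_F\|Y'\|_F\le C\sqrt{DT}+C\,\mathbb 1[D<m]\frac{\sqrt{|G|wT}}D.$$
Hence $T\le CD+C\,\mathbb 1[D<m]\,|G|w/D^2$.

**Summing over groups.** For $t\in G$, we have $f_t(x^t)-f_t(\hat x)\le pw^{p-1}h_t$ and $w^p\le2^pf_t(x^t)$. Therefore
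$$\sum_{t\in G}\big(f_t(x^t)-f_t(\hat x)\big)\le CDw^{p-1}+\frac{C\,\mathbb 1[D<m]}{D^2}\sum_{t\in G}f_t(x^t).$$
The groups are disjoint, and $\sum_ww^{p-1}\log(2/w)$ converges over dyadic $w\le1$ because $p>1$. Adding over all groups proves the lemma. ∎

### B.2 Proof of Theorem 4.2

**Fixed $D$.** Let $D\ge D_0$ and apply Lemma 4.1 to $k$ independent samples. Since $x^t$ is independent of $f_t$, we have $\mathbb E\mathcal L=k\,\mathbb E\Phi(\mathrm{Fit}(D))$. Comparing $\hat x$ with a minimizer of $\Phi$ gives $\mathbb E\sum_tf_t(\hat x)\le k\Phi^*+3D$.

As $C_1/D^2\le1/2$, the lemma first gives $\mathbb E\mathcal L\le2k\Phi^*+CD$. Substituting this back into the lemma gives
$$k\big(\mathbb E\Phi(\mathrm{Fit}(D))-\Phi^*\big)\le C\big(D+\mathbb 1[D<m]\,k\Phi^*/D^2\big).\tag{6}$$

**The pilot run.** Put $W:=1+k\Phi^*$ and $\omega:=\min\{m,W^{1/3}\}\ge1$. By (6) with $D=D_0$, we have $\mathbb ES\le CW$. By Jensen's inequality, the value $D$ chosen in step 3 has $\mathbb ED\le C\omega$.

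Given $x^0$, the variable $S$ has mean $\mu\ge k\Phi^*$ and variance at most $\mu$. If $\mu>0$, Chebyshev's inequality gives $\Pr[S<\mu/2\mid x^0]\le4/\mu$. It follows that $k\Phi^*\,\mathbb E[1/(1+S)]\le6$.

If $D<m$, then $D^3\ge1+S$, so $D^{-2}\le\min\{m/(1+S),(1+S)^{-2/3}\}$. Using Jensen's inequality again,
$$\mathbb E\big[\mathbb 1[D<m]\,k\Phi^*/D^2\big]\le\min\{6m,\ 6^{2/3}(k\Phi^*)^{1/3}\}\le6\omega.$$
Applying (6) conditionally on $D$ proves that $\mathbb E\Phi(x)-\Phi^*\le E:=C\omega/k$, where we may take $C\ge1$.

**Taking roots.** We have $\Phi^*+E\ge W/k\ge\omega^3/k$. Hence
$$\mathbb E\Phi(x)^{1/p}-(\Phi^*)^{1/p}\le(\Phi^*+E)^{1/p}-(\Phi^*)^{1/p}\le\frac E{(\Phi^*+E)^{1-1/p}}\le Ck^{-1/p}\omega^{3/p-2}.$$
For $p\ge3/2$, this is at most $Ck^{-1/p}$. For $p<3/2$, we use $\omega\le\min\{m,(2k)^{1/3}\}$ to bound it by $C\min\{k^{-1/p}m^{3/p-2},k^{-2/3}\}$. In both cases it is $O(\alpha)$ when $k\ge\kappa$. ∎

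### B.3 Proof of Theorem 4.3

It suffices to minimize $V_p^0$ with error $O(\alpha)$ and failure probability $O(\delta)$, because we can rescale $\alpha$ and $\delta$ by constants and apply (3).

To generate a sample, draw an agent uniformly with replacement, apply Lemmas 3.1 and 3.2 with $\eta=\alpha$ and fresh randomness, and divide the resulting function by $6$. By Minkowski's inequality, $|6\Phi(x)^{1/p}-V_p^0(x)|\le C\alpha$ for every $x$. We therefore need to minimize $\Phi^{1/p}$ to within $O(\alpha)$. Let $x^*$ minimize $\Phi$.

**The case $p=1$.** We use the standard regret bound for adaptive gradient descent (Streeter and McMahan, 2010). For arbitrary vectors $G_1,\dots,G_k$, projected gradient descent on $\Delta$ with step sizes $(\sum_{i\le t}\|G_i\|^2)^{-1/2}$, taking no step while this sum is zero, has iterates $x_t$ satisfying
$$\sum_{t=1}^k\langle G_t,x_t-x\rangle\le2\Big(\sum_{t=1}^k\|G_t\|^2\Big)^{1/2}\quad\text{for all }x\in\Delta.\tag{7}$$
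Let $G_t\in\{0,a_t\}$ be a subgradient of $f_t$ at $x_t$. Then $\sum_t(f_t(x_t)-f_t(x^*))\le2\sqrt k$. By Azuma's inequality and convexity, the average iterate has excess $O(\sqrt{\log(1/\delta)/k})$ with probability at least $1-\delta$. Take $k=\lceil\kappa\log(1/\delta)\rceil$.

**The case $p>1$.** Run Algorithm 1 independently $\lceil\log_2(1/\delta)\rceil$ times with $k=\lceil\kappa\rceil$. By Theorem 4.2 and Markov's inequality, with probability at least $1-\delta$ some output minimizes $\Phi^{1/p}$ to within $O(\alpha)$. Following Mehta (2017), we select the output with the smallest average of $f$ over fresh samples.

To analyze the selection, let $\mathcal E(x):=\Phi(x)-\Phi^*$. Write $f(x)=\mu(1+t)$ and $f(x^*)=\mu(1-t)$, with $\mu\in[0,1]$ and $|t|\le1$. Convexity of $z_+$ and strong concavity of the $p$-th root on $[0,2]$ give
$$f\Big(\frac{x+x^*}2\Big)\le\mu\Big(\frac{(1+t)^{1/p}+(1-t)^{1/p}}2\Big)^p\le\mu(1-ct^2)\le\frac{f(x)+f(x^*)}2-\frac c4\big(f(x)-f(x^*)\big)^2.$$
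The left side has expectation at least $\Phi^*$, so $\mathbb E(f(x)-f(x^*))^2\le C\mathcal E(x)$.

Use $\lceil C\alpha^{-p}\log(1/\delta)\rceil=O(\kappa\log(1/\delta))$ fresh samples. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, the empirical mean of $f(x)-f(x^*)$ is within $\mathcal E(x)/2+\alpha^p$ of $\mathcal E(x)$ for every candidate $x$. The selected candidate then has excess at most $3\mathcal E_{\min}+4\alpha^p$, where $\mathcal E_{\min}$ is the smallest excess of a candidate.

The function $e\mapsto(\Phi^*+e)^{1/p}-(\Phi^*)^{1/p}$ is increasing, subadditive, and at most $e^{1/p}$. Thus the selected candidate minimizes $\Phi^{1/p}$ to within $O(\alpha)$.

**Counting queries.** We draw $K=\Theta(\kappa\log(1/\delta))$ agents. By a Chernoff bound, their preparations use at most $CK$ trials with probability at least $1-\delta$. If this limit is exceeded, stop and return any lottery. Lemmas 3.1 and 3.2 now give the first query bound on every run.

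For the second bound, find the signs of $g$ with $O(m)$ queries as in Appendix A.2. If none is positive, then $v^0$ is known. Otherwise, the procedure of Choo et al. (2026) recovers $g/s$ exactly with $O(m\log(1/\varepsilon))$ queries (see Teh and Goldberg, 2026a, Lemma 4.1), and we use it in place of Lemmas 3.1 and 3.2. ∎

### B.4 Proof of Theorem 4.4

Let $F:=(V_p^0)^p$, with minimum $F^*$. We run the method in (7) for $k=\lceil\kappa\rceil$ steps. At the current lottery $x$, we sample an agent, prepare her, and query $x$.

**An unbiased subgradient.** If she accepts $x$, then $0$ is a subgradient of $(v^0)^p$. If $g$ has no positive coordinate, then $v^0$ is known and we use an exact subgradient. Otherwise, $\omega:=-\langle g,x\rangle\in(0,2]$, and a subgradient on $\Delta$ is
$$G=-p\,(\omega/s)^{p-1}g^\circ/s.$$
Using Lemma 3.1(a), run a binary search over the thresholds $\alpha,2\alpha,4\alpha,\dots$. This places $\omega$ in a nonnegative interval of length at most $\omega+\alpha$, at a cost of $O(\log\log(4/\alpha))=O(\Lambda)$ queries.

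For $\ell\ge1$, define $G^{(\ell)}$ by the formula for $G$, with $\omega$ replaced by its estimate after $\ell$ further bisections, and with $(g^\circ,s)$ replaced by $(\tilde g^\circ,\|\tilde g^\circ\|)$ from Lemma 3.1(c) with $\eta=2^{-\ell}$. Computing $G^{(\ell)}$ costs $O(m\ell)$ queries. Set $G^{(0)}:=0$.

The unit vector $g^\circ/s$ is estimated to within $C2^{-\ell}$. Since $s\ge1/3$, the violation $\omega/s$ is estimated to within $C2^{-\ell}(v^0(x)+\alpha)$. As $p-1$ is either zero or at least one,
$$\|G^{(\ell)}-G\|\le C2^{-\ell}(v^0(x)+\alpha)^{p-1}\quad\text{for all }\ell\ge0.$$
Draw $\ell\ge1$ with probability $2^{-\ell}$ and return $2^\ell(G^{(\ell)}-G^{(\ell-1)})$. By telescoping, this vector has mean $G$. Its norm is at most $C(v^0(x)+\alpha)^{p-1}$, and the expected cost of the whole step is $O(\Lambda)$.

**Convergence.** Let $\bar F:=\frac1k\sum_t\mathbb EF(x_t)$. For $p=1$, taking expectations in (7) gives $\bar F\le F^*+C\alpha$.

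For $p\ge2$, boundedness of the violations gives $(v^0+\alpha)^{2p-2}\le C((v^0)^p+\alpha^p)$. So (7) and Jensen's inequality give
$$\bar F-F^*\le C\sqrt{(\bar F+\alpha^p)/k}\le C\alpha^{p/2}\sqrt{\bar F+\alpha^p}.$$
Dividing by $\sqrt{\bar F+\alpha^p}+\sqrt{F^*+\alpha^p}$ shows that $\sqrt{\bar F}\le\sqrt{F^*}+C\alpha^{p/2}$. Raising this to the power $2/p\le1$ gives $\bar F^{1/p}\le(F^*)^{1/p}+C\alpha$.

In both cases, convexity shows that the average iterate has expected excess $O(\alpha)$ in $V_p^0$. Rescale $\alpha$, and stop the algorithm if it exceeds a sufficiently large multiple of $\Lambda\kappa$ queries. Two applications of Markov's inequality, together with (3), complete the proof. ∎

## Appendix C: Omitted Proofs from Section 5

We prove Theorem 5.1. The population hides a sign vector $\theta\in\{\pm1\}^d$. We show that a good lottery reveals most of $\theta$, that this requires informative queries to $\Omega(\kappa)$ agents, and that informative queries are expensive to find.

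### C.1 The Construction

**Parameters.** We will choose a small constant $c_2\le1/2$, then a large constant $C_2\ge1$, and then a small $\alpha_p$.

- For $p=1$, let $d=q=1$ and $\beta=C_2\alpha$.
- For $p>1$, let $\beta=c_2/d$ and $q=(C_2\alpha d^2)^p$. Here $d=1$ if $p\ge3/2$, and $d=\lfloor\min\{m/4,(C_2\alpha)^{-1/2}\}\rfloor$ otherwise.

For small $\alpha_p$, in all cases,
$$1\le d\le m/4,\qquad\alpha^p\le q\le1,\qquad\beta\le1/2,\qquad d/(q\beta^2)=\Theta(\kappa).\tag{8}$$
Let $M:=2\lceil1/\alpha\rceil$ and $L:=\lfloor\log(1/\varepsilon)/\log(3M)\rfloor-2$. Since $\varepsilon\le\alpha^4$ and $\alpha$ is small, we have $L\ge1$ and $L=\Theta(\log(1/\varepsilon)/\log(1/\alpha))$.

**Alternatives.** There are $d$ pairs $j^+,j^-$, one alternative named $0$, and $m':=m-2d-1\ge\max\{2,m/4\}$ *keys*. Arrange the keys in a cycle and write $J'$ for the successor of $J$.

**Agents.** The agents are drawn independently. Each has a *label* $(J,b)$, where $J$ is a uniform key and $b$ is independently uniform in $\{(3M)^1,\dots,(3M)^L\}$. Independently of her label, she has a *type* with distribution $\pi_\theta$. The type is *null* with probability $1-q$, and equals $(j,\sigma)\in[d]\times\{\pm1\}$ with probability $\frac q{2d}(1-\sigma\theta_j\beta)$. Up to scaling, her vector is
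$$g=\begin{cases}-b\mathbf 1+(b+1)(e_J-e_{J'})-Mb\,e_0&\text{for the null type},\\ -Mb\mathbf 1+(Mb+1)(e_J-e_{J'})-\frac{Mb}2\sigma(e_{j^+}-e_{j^-})&\text{for type }(j,\sigma).\end{cases}$$
In both cases $g$ is integral, and
$$g_J=1,\qquad-3Mb\le g_l\le-b\quad\text{for all }l\ne J.\tag{9}$$
The range of its coordinates is at most $(3M)^{L+2}\le1/\varepsilon$. Thus $\tau=-\varepsilon\min_lg_l$ and $u=\varepsilon g+\tau\mathbf 1$ define an $\varepsilon$-quantized agent who strictly accepts her key.

### C.2 A Good Lottery Reveals the Signs

Let $F_\theta(x)$ be the expectation of $v(x)^p$ for a random agent. Put $y_j:=x_{j^+}-x_{j^-}$ and
$$\psi(y):=\frac{1+\beta}2\Big(1-\frac y2\Big)^p+\frac{1-\beta}2\Big(1+\frac y2\Big)^p\quad\text{for }y\in[-1,1].$$
Averaged over $J$, the shortfall $-\langle g,x\rangle$ equals $b+Mbx_0\ge b$ for a null agent, and $Mb(1+\sigma y_j/2)$ for type $(j,\sigma)$.

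The norm $\|g^\circ\|$ depends only on $b$ and on whether the type is null. For a null agent, (2) gives $b/\|g^\circ\|\le\sqrt2/M\le\alpha$. For the other agents, $\|g^\circ\|^2=2(Mb+1)^2+(Mb)^2/2$, so $Mb/\|g^\circ\|\in[1/3,1]$. Jensen's inequality over $J$ now gives
$$F_\theta(x)\ge A_0+\frac{A_1}d\sum_{j=1}^d\psi(\theta_jy_j),\tag{10}$$
where $A_0\in[0,q]$ and $A_1\in[3^{-p}q,q]$ do not depend on $x$. Equality holds when $x$ uses only the paired alternatives.

The function $\psi$ is convex, with $\psi(0)=1$ and $\psi'(0)=-p\beta/2$. In particular, $\psi\ge1$ on $[-1,0]$. Let $y^*$ minimize $\psi$, and put $\Gamma:=1-\psi(y^*)$.

For $p=1$, we have $y^*=1=1/d$ and $\Gamma=\beta/2$. For $p>1$, the second derivative of $\psi$ lies between two positive constants depending only on $p$. Hence $0<y^*\le C\beta\le1/d$ and $\Gamma\ge c\beta^2$ if $c_2$ is small enough.

In both cases, $x_{j^\pm}=(1/d\pm\theta_jy^*)/2$ defines a lottery, so $\min F_\theta=A_0+A_1(1-\Gamma)\le2q$. If $\theta_jy_j\le0$ for at least $d/10$ indices, then (10) gives $F_\theta(x)\ge\min F_\theta+A_1\Gamma/10$. Consequently, for $C_2$ large enough,
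$$F_\theta(x)^{1/p}-\min F_\theta^{1/p}\ge\frac1p(3q)^{1/p-1}\frac{A_1\Gamma}{10}\ge c\,q^{1/p}\Gamma\ge3\alpha.$$

There are finitely many labels and types. By the law of large numbers, $\sup_x|V_p(x)-F_\theta(x)^{1/p}|\le\alpha/2$ with probability tending to one as $n\to\infty$.

From the algorithm's output, define $\hat\theta_j:=1$ if $y_j>0$ and $\hat\theta_j:=-1$ otherwise. For large $n$ and every $\theta$, this estimate has fewer than $d/10$ errors with probability at least $0.66$. Its expected fraction of errors is therefore at most $0.41$.

By averaging, there are $\theta,\theta'$ differing only in one coordinate $j$ whose error probabilities at $j$ sum to at most $0.82$. Let $P_\theta$ and $P_{\theta'}$ be the corresponding output distributions. Their total variation distance is at least $0.18$, so Pinsker's inequality gives
$$\mathrm{KL}(P_\theta\,\|\,P_{\theta'})\ge0.06.\tag{11}$$
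If $d=1$ and the success probability is $1-\delta$, then both error probabilities are at most $2\delta$ for large $n$. The Bretagnolle–Huber inequality states that their sum is at least $\frac12e^{-\mathrm{KL}}$. The right side of (11) can then be replaced by $\max\{0.06,\log(1/(8\delta))\}=\Omega(\log(1/\delta))$.

### C.3 Many Agents Must Be Hit

A query $x$ *hits* an agent with label $(J,b)$ if
$$b(1-x_J)\le x_J<3Mb(1-x_J).$$
By (9), she rejects $x$ if the first inequality fails and accepts $x$ if the second fails. So only the answer to a hit can depend on her type.

Let $H$ be the number of agents who are ever hit. Condition on all labels and on the algorithm's random bits, whose joint distribution does not depend on $\theta$. The run is then determined by revealing each agent's type when she is first hit. Given the past, each newly revealed type has distribution $\pi_\theta$. The chain rule and data processing give
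$$\mathrm{KL}(P_\theta\,\|\,P_{\theta'})\le\mathbb E_\theta[H]\cdot\mathrm{KL}(\pi_\theta\,\|\,\pi_{\theta'})=\mathbb E_\theta[H]\,\frac{q\beta}d\log\frac{1+\beta}{1-\beta}\le\mathbb E_\theta[H]\,\frac{4q\beta^2}d.$$
By (8) and (11), $\mathbb E_\theta[H]=\Omega(\kappa)$, with the additional factor $\log(1/\delta)$ in the high-confidence case. This proves the bound on the number of agents.

### C.4 Hits Are Expensive

Let $T_i$ be the number of queries to agent $i$. It remains to show that
$$\mathbb E_\theta[T_i]\ge c\,(m+\log L)\Pr\nolimits_\theta[i\text{ is hit}].\tag{12}$$
Condition on the random bits and on all other agents. The queries to $i$ then follow a fixed binary decision tree, and her label is still uniform. If the tree is empty, both sides of (12) vanish, so assume that $T_i\ge1$.

**Finding the key.** Since $b>1$, a query with $x_J\le1/2$ is rejected and is not a hit. Let $t$ be the length, possibly infinite, of the branch on which all answers are rejections. Each query on this branch gives probability above $1/2$ to at most one key. Hence
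$$\Pr[i\text{ is hit}]\le\frac{\min\{t,m'\}}{m'},\qquad\Pr[T_i\ge l]\ge1-\frac{l-1}{m'}\quad\text{for }1\le l\le t.$$
Summing the second inequality over $l\le\min\{t,m'\}$ gives
$$\mathbb ET_i\ge\frac12\min\{t,m'\}\ge\frac m8\Pr[i\text{ is hit}].$$

**Finding the scale.** We may assume that $L\ge2$. A lottery is a hit for at most one label, because a hit requires $x_J>1/2$ and the intervals $[b,3Mb)$ are disjoint. The first $h:=\lceil\frac12\log_2L\rceil$ levels of the tree contain at most $2\sqrt L$ queries, and there are at least $L$ labels. Therefore
$$\Pr[i\text{ is hit}]\le\frac2{\sqrt L}+\Pr[T_i>h]\le\Big(\frac2{\sqrt L}+\frac1h\Big)\mathbb ET_i\le\frac{C\,\mathbb ET_i}{\log L}.$$

The two bounds give (12) after removing the conditioning. Summing over the agents, the expected number of queries is at least $c(m+\log L)\,\mathbb E_\theta[H]$. Since $L=\Theta(\log(1/\varepsilon)/\log(1/\alpha))$, this completes the proof of Theorem 5.1. ∎
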